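# Loss of the active phase in the contact process with source learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contact process with Hebbian learning, each successful activation multiplies the weight of a connection by a factor $r$. Engedal, Juhász and Kovács predicted that positive reinforcement removes the active phase. We prove this for their source learning rule on $\mathbb Z^d$, for every $d$, every $1<r<\infty$ and every activation rate $\lambda$: from translation-invariant initial activity, the density tends to zero. Unless $\lambda$ equals the critical rate $\lambda^*$ of the one-sided contact process, each site is moreover activated only finitely often. For this rule, with $d\ge2$ and a fully active start, Griffiths effects begin exactly at $\lambda^*$: the tail of the total active time of a site is exponentially small below $\lambda^*$ and is bounded below by a power law above it. Spreading behaves differently from what was expected. For $d\ge2$, every finite $r>1$ and all three learning rules, a single seed survives with positive probability when $\lambda$ is large.

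## Introduction

The contact process [1] is the standard model of a transition between extinction and sustained activity. It is also used to describe activity in the brain [2], where connections change with use. It is therefore natural to ask whether sustained activity withstands even a weak form of local learning.

Engedal, Juhász and Kovács [3] introduced three Hebbian versions of the contact process. From simulations, a mean-field calculation and the limit of infinite reinforcement, they concluded that positive reinforcement destroys the active phase. For source learning in that limit, activity is trapped in random loops, as in an ant mill [4]. They observed power-law decay of the survival probability above the critical rate $\lambda^*\approx3.306$ of the one-sided contact process [5]. They expected this Griffiths phase to occur for all $r>1$ when $d\ge2$.

At finite reinforcement there is an obstacle. Under source learning, every site that stays in use eventually commits to one neighbor. If these choices line up into infinite paths, the paths can carry activity forever when $\lambda>\lambda^*$. The choices are dependent, because a site learns only from targets that no other site has activated first. Idle sites also remain plastic indefinitely, so broken paths could be repaired later. Translation invariance alone does not exclude such paths [6], and the process is not attractive. Our main result is that they never form.

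We are not aware of earlier rigorous results on this model. Rigorous work on adaptive contact processes treats other mechanisms, such as avoidance and graph updating [7–9]. For reinforced urn networks with externally driven sites, absence of percolation was proved under very strong reinforcement in [10]. The closest work in method is that of Coupier, Dereudre, Le Stum and Gouéré on random graphs of out-degree one [11,12]. From them we take the plan of showing that an infinite forward path offers too many chances to close a loop. The new work lies in producing these chances when the activity itself determines when sites learn.

Section I gives the model, the theorems and the basic tools. Sections II and III treat source learning for $\lambda\le\lambda^*$ and $\lambda>\lambda^*$. Section IV treats spreading from a seed, and a Discussion follows. The main local estimate is proved in the Appendix.

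## I. Model and Methods

### A. Learning rules and results

Write $|x|$ for the $\ell^1$ norm on $\mathbb Z^d$ and $B(x,R)$ for the closed ball. Each site is active or inactive. Each ordered pair of neighbors has a weight $w_{xy}=r^{u_{xy}}$, initially equal to 1. Throughout, $1<r<\infty$ and $0<\lambda<\infty$.

Each site carries independent Poisson *recovery marks* at rate 1 and *attempt marks* at rate $\lambda$. A recovery mark makes the site inactive. At an attempt mark, an active site $x$ aims an *attempt* at a neighbor $y$ with probability
$$p_{xy}=w_{xy}\Big/\sum_z w_{xz},$$
using a uniform variable attached to the mark. If $y$ is inactive, the attempt is a *success*. Then $y$ becomes active, and $r$ multiplies $w_{xy}$ (source learning), $w_{yx}$ (target learning) or both (mutual learning).

Let $\rho(t)$ be the probability that the origin is active at time $t$. Let $\mathcal A$ be the total time for which it is active.

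**Theorem 1.** *Consider source learning on $\mathbb Z^d$, $d\ge1$, with initial activity of translation-invariant law. Then $\rho(t)\to0$ for every $\lambda$. If $\lambda\ne\lambda^*$, then almost surely every site is activated only finitely often.*

**Theorem 2.** *Consider source learning.*

*(a) If $\lambda<\lambda^*$, then $P(\mathcal A>t)\le Ce^{-ct}$ for every $d\ge1$ and every initial activity.*

*(b) If $\lambda>\lambda^*$, $d\ge2$ and all sites start active, there is $\vartheta<\infty$ such that $\rho(t)\ge t^{-\vartheta}$ and $P(\mathcal A>t)\ge t^{-\vartheta}$ for large $t$.*

**Theorem 3.** *For $d\ge2$ there is a constant $C_d$ with the following property. Under any of the three rules, if $\lambda\ge C_dr^2$, the process started from one active site survives forever with positive probability.*

**Table I.** Source learning from a fully active lattice.

| | $\lambda<\lambda^*$ | $\lambda=\lambda^*$ | $\lambda>\lambda^*$ |
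|---|---|---|---|
| Density | tends to 0 | tends to 0 | tends to 0 |
| Activations per site | finite | not settled | finite |
| Tail of $\mathcal A$ | exponentially small | not settled | at least a power law if $d\ge2$ |

Constants $c,C>0$ depend only on $d,r,\lambda$ unless indicated. Until Section IV the rule is source learning.

A mark at $z$ reads and changes only the sites of $B(z,1)$. A *causal chain* is a sequence of marks with increasing times whose consecutive sites are at distance at most 2. In a time interval of length $t$,
$$E\,\#\{\text{causal chains of $n$ marks ending in }B(x,1)\}\le (Ct)^n/n!.\tag{1}$$
In particular, the process is well defined.

### B. Locking and forcing

The *level* of $x$ is its number of successes, $N_x=\sum_yu_{xy}$. Its *lead* toward $y$ is
$$D_{xy}=u_{xy}-\max_{z\ne y}u_{xz}.$$
Its *leader* is the neighbor maximizing $u_{xy}$, with ties broken by a fixed order of the directions. A *deviation* is an attempt not aimed at the leader. The leader can change only at a deviation.

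Suppose $x$ is active. With probability at least $c$, the next $2d+1$ marks in $B(x,2)$ arrive within unit time and consist of recoveries at all neighbors of $x$, followed by an attempt mark at $x$. We call this a *clearing*. It gives a success whatever the target. There are two consequences:

- From any stopping time, the expected number of attempts up to the next success is at most $C$.
- Almost surely, $S=\{x:N_x(\infty)=\infty\}$ is the set of sites active at arbitrarily large times. It is also the set of sites activated infinitely often.

Let $A$ be a finite set, and choose a neighbor $g(x)$ of each $x\in A$. Let each $T_x$ be a common stopping time plus a nonnegative constant. The *forced process* uses the same marks, but aims every attempt of $x\in A$ after $T_x$ at $g(x)$. Let $\mathcal L$ be the product of the values $p_{xg(x)}$ at these attempts. For an event $H$ concerning the mark times and the trajectory,
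$$P(H,\ \text{all these attempts are aimed at }g)=E[\mathcal L;H],\tag{2}$$
where the right side refers to the forced process. This is the usual likelihood ratio identity on bounded time intervals, followed by a limit.

Put
$$\Psi(k)=\sum_{n\ge0}\log(1+2d\,r^{-k-n}).$$
This function is decreasing, with $\Psi(k)\le Cr^{-k}$ for $k\ge0$ and $\Psi(k)\le Ck^2$ for $k\le-1$. Each forced success raises the lead by one, and $-\log p_{xy}\le\log(1+2d\,r^{-D_{xy}})$. Hence a site forced from lead $k$ contributes at most $C\Psi(k)$ to $E[-\log\mathcal L]$.

Let $\kappa_x$ be one plus the largest level at which $x$ deviates, or 0 if it never does. The next lemma is an analogue of Rubin's theorem for strongly reinforced urns [13].

**Lemma 1.** *We have $P(\kappa_x>k)\le Ce^{-ck}$. From any state, the expected number of future deviations of $x$ is at most $C$.*

*Proof.* The lead toward the leader is nonnegative. By (2) and Jensen's inequality, at any stopping time the probability of no further deviation is at least some $c_1>0$. This gives the second claim.

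Let $j$ be the number of successes before the next deviation. The probability that there is such a deviation, with a given value of $j$, is at most $Cr^{-j}$. For small $c$, therefore,
$$E[e^{c(j+1)};\text{ there is a next deviation}]\le1-c_1/2.$$
Summing over the number of deviations gives $Ee^{c\kappa_x}\le2/c_1$. ∎

Call $x$ *locked* once $N_x\ge\kappa_x$. A locked site never deviates again, and its lead toward its leader is at least $N_x-\kappa_x$. At all times, the lead toward the final leader is at least $-\kappa_x$.

The limits $p_{xy}(\infty)$ exist. Given the whole evolution, draw a neighbor $\phi(x)$ from $p_{x\cdot}(\infty)$, independently for each $x$. For $x\in S$, this is simply the final leader. Requiring also that $\phi=g$ on $A$ adds one factor per site to $\mathcal L$, which changes only the constants above. Jensen's inequality then gives, at a stopping time $T$,
$$P(\phi=g\text{ on }A\mid\mathcal F_T)\ge\exp\Big(-C\sum_{x\in A}\Psi\big(D_{xg(x)}(T)\big)\Big).\tag{3}$$

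For a self-avoiding path $\gamma=(z_0,\dots,z_i)$ with $i\ge1$, put $g_\gamma(z_j)=z_{j+1}$ for $j<i$ and $g_\gamma(z_i)=z_{i-1}$. Define
$$\mathrm{Trap}(\gamma)=\{\phi=g_\gamma\text{ on }\gamma\}.$$
On this event, $\gamma$ is the $\phi$-orbit of $z_0$ up to its first repetition. So *trap events of distinct paths from the same site are disjoint*.

### C. Decoupling of distant regions

Our local events occur at unbounded random times, so distant regions are not independent. We replace independence by bounds that hold whatever the surroundings do.

For a finite set $B$, let $B^+$ consist of the sites within distance 1 of it. The *record* of $B$ lists the initial activity in $B$, the time, site and type of each mark in $B^+$, and the targets of the attempts made from $B$. It also lists the following *inputs*:

- for an attempt mark outside $B$, which site of $B$ is attempted, if any;
- for an attempt from $B$ to the outside, whether it succeeds.

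The record determines the evolution in $B$. In a *controlled process* on $B$, each input is an arbitrary measurable function of the record so far. The arguments of Section I B hold unchanged in a controlled process, for sites $x$ with $B(x,1)\subset B$.

An event is *local to $B$* if it is a countable union of events determined by finite initial pieces of the record. Its *value* is the supremum of its probability over controlled processes and initial activities.

**Lemma 2.** *Let $H_1,\dots,H_j$ be local to $B_1,\dots,B_j$, with values $v_1,\dots,v_j$. If the $B_i^+$ are disjoint, then $P(\bigcap H_i)\le\prod v_i$. This holds in the original process and in any controlled process on a set containing all the $B_i$.*

*Proof.* By monotone convergence, assume that $H_i$ depends only on the first $n$ marks of its record. Let $V_i(t)$ be the largest conditional probability of $H_i$ that a controller can achieve from the record at time $t$. It is computed by backward induction, averaging over the next mark and target and maximizing over the finitely many inputs. Thus it is measurable, and $V_i(0)\le v_i$.

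However the inputs are actually generated, $V_i$ is a supermartingale with values in $[0,1]$. It is absolutely continuous between the marks of $B_i^+$, and no two of the $V_i$ jump together. Their product is therefore a supermartingale. It converges to the indicator of $\bigcap H_i$. ∎

### D. The one-sided contact process

In this process on $\mathbb Z$, a particle dies at rate 1 and gives birth onto its right neighbor at rate $\lambda$. Its dual is its mirror image. Let $\zeta_t$ start from $\{0\}$, let $\tau$ be its extinction time, and let $\lambda^*$ be its survival threshold. We use the following known results.

- **(O1)** If $\lambda<\lambda^*$, then $P(\tau>t)\le Ce^{-ct}$ [14].
- **(O2)** If $\lambda=\lambda^*$, then $\tau<\infty$ almost surely [15].
- **(O3)** If $\lambda>\lambda^*$, then $p_\infty=P(\tau=\infty)>0$ and $P(t<\tau<\infty)\le Ce^{-ct}$. There are also $0<v_-<v_+$ such that
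$$P\big(\tau=\infty,\ \min\zeta_u>v_-u\text{ or }\max\zeta_u<v_+u\text{ for some }u\ge t\big)\le Ce^{-ct}.$$

The estimates in (O3) come from the block construction of [16], which does not need reflection symmetry [17–19].

Along a self-avoiding path whose sites always aim at their successors, the activity dominates the one-sided process built from the same marks.

## II. Source learning for $\lambda\le\lambda^*$

### A. Below the threshold

*Proof of Theorem 2(a).* We allow arbitrary initial weights. Fix a large $s$. Suppose that $x$ is active at time $t\ge s$, and trace its activation back to a site $z$ active at time $t-s$. With $B=B(x,s^2)$, one of the following holds:

1. Some site of $B$ deviates during $(t-s,t]$.
2. The lineage leaves $B$, and so gives a causal chain of at least $s^2$ marks from $z$.
3. The process started from $z$ alone, always aiming at the leaders of time $t-s$, survives for time $s$.

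The forward orbit of $z$ under those leaders is the image of a half-line. Let each active site of the orbit use the marks of one occupied preimage. This couples the process in case 3 below the image of $\zeta$, so it survives with conditional probability at most $P(\tau>s)$.

Given $\mathcal F_{t-s}$, cases 2 and 3 thus have probability at most a deterministic number $\pi(z-x)$. By (1) and (O1), for large $s$,
$$\sum_z\pi(z)\le Cs^{2d}e^{-cs}+\sum_{n\ge s^2}(Cs)^n/n!\le\tfrac12 .$$
Let $f(T)\le T$ be the supremum over sites of the expected active time in $[0,T]$. Integrating over $t$ and using Lemma 1,
$$f(T)\le s+Cs|B|+\tfrac12f(T).$$
So $E\mathcal A\le C'$ from every state. Markov's inequality and the strong Markov property give $P(\mathcal A>2C'k)\le2^{-k}$. ∎

Active periods of a site have independent exponential lengths. Hence Theorem 1 follows for $\lambda<\lambda^*$.

### B. At the threshold

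The next lemma holds for all $\lambda$.

**Lemma 3.** *For translation-invariant initial activity, $\phi$ is almost surely a bijection of $S$ without cycles.*

*Proof.* A site $y\in S$ is activated infinitely often by some neighbor $x$, and then $x\in S$ and $\phi(x)=y$. Thus
$$\#\{x\in S:\phi(x)=0\}\ge\mathbf 1_{0\in S}.$$
By translation invariance both sides have the same mean, so they are almost surely equal. This is the mass transport principle, and it proves bijectivity.

A cycle in $S$ therefore receives only finitely many activations from outside. After the last one, there is almost surely a unit interval in which all its sites have recovery marks and none has an attempt mark. The cycle is then inactive forever, a contradiction. ∎

*Proof of Theorem 1 for $\lambda=\lambda^*$.* Fix $s$ and $B=B(0,R)$. The restriction of $(S,\phi|_S)$ to $B$ takes finitely many values. By martingale convergence, it has an $\mathcal F_{t-s}$-measurable guess that is correct with probability tending to 1 as $t\to\infty$. Also with probability tending to 1, all sites of $B$ that are active after time $t-s$ lie in $S$ and are already locked.

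On these events, a lineage traced from $(0,t)$ back to time $t-s$ inside $B$ follows the backward orbit of 0 in $S$. By Lemma 3 this orbit is unique and self-avoiding. Duality along the guessed orbit gives
$$\limsup_{t\to\infty}\rho(t)\le P(\tau>s)+\sum_{n\ge R}(Cs)^n/n!.$$
Let $R\to\infty$ and then $s\to\infty$, and use (O2). ∎

## III. Source learning for $\lambda>\lambda^*$

A *highway* is an infinite self-avoiding path $x_0,x_1,\dots$ in $S$ with $x_{j+1}=\phi(x_j)$.

**Proposition 4.** *For $\lambda>\lambda^*$ and any initial activity, there is almost surely no highway.*

With Lemma 3, this gives $S=\emptyset$ for translation-invariant initial activity and completes the proof of Theorem 1.

The idea is to find sites that learn so late that changing their choice cannot disturb the earlier part of the highway. We call them summits. A highway must pass order $n$ suitable summits before reaching distance $n$. At each of them it could have been trapped at bounded cost, and this contradicts the disjointness of trap events.

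### A. Growth of levels along a highway

Put $\alpha=2d$. The following lemma is proved in the Appendix.

**Lemma 5 (amplification).** *For each large integer $m$ and each site $o$, there is an event $E_m(o)$, local to $B(o,3m^{\alpha+2})$ and of value at most $e^{-c\log^2m}$, outside which the following holds. If a highway starts at $o$ and $N_o(t)\ge m$, then*
$$N_{x_j}(t+m^{\alpha+3})\ge m^\alpha\qquad\text{for } m^{\alpha+1}\le j\le m^{\alpha+2}.$$

For a large integer $m_0$, put
$$m_{k+1}=m_k^\alpha,\qquad \ell_{k+1}=m_k^{\alpha+4}.$$
Then $\ell_{k+1}=\ell_k^\alpha$ for $k\ge1$. Let $\theta_x$ be the time at which $N_x$ reaches $m_0$.

**Lemma 6.** *Fix $M\ge4d(\alpha+2)$ and take $m_0$ large enough. For $k\ge1$ there are events $F_k(x)$, local to $B(x,\ell_k)$ and of value at most $m_k^{-M}$, with the following property. On any highway, if $i\ge\ell_k$ and $F_k(x_i)$ does not occur, then $x_i$ reaches level $m_k$ by time*
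$$\ell_k+\max_{i-\ell_k\le j<i}\theta_{x_j}.$$

*Proof.* For $k\ge0$, let $F_{k+1}(x)$ be the event that one of the following happens in $B(x,m_k^{\alpha+2})$:

- $E_{m_k}(o)$ occurs for some site $o$;
- $k\ge1$ and $F_k$ occurs at $2\alpha$ sites that are pairwise more than $2\ell_k+2$ apart.

This event is local to $B(x,\ell_{k+1})$. With $f_0=0$, Lemma 2 shows that the values satisfy
$$f_{k+1}\le Cm_k^{d(\alpha+2)}e^{-c\log^2m_k}+\big(Cm_k^{d(\alpha+2)}f_k\big)^{2\alpha}.$$
By induction, $f_k\le m_k^{-M}$.

The property for $k=1$ follows from Lemma 5 with $o=x_{i-m_0^{\alpha+1}}$. Now suppose that $i\ge\ell_{k+1}$ and that $F_{k+1}(x_i)$ does not occur. There are at least $m_k^{2d+2}/2$ sites $x_{i-j}$ with $m_k^{\alpha+1}\le j\le m_k^{\alpha+2}$. A ball of radius $2\ell_k+2$ has at most $Cm_k^{d+2}$ sites. So $F_k$ cannot occur at all of them. Choose one where it does not, and apply the induction hypothesis and then Lemma 5 there. The total delay is $\ell_k+m_k^{\alpha+3}\le\ell_{k+1}$. ∎

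### B. A highway has many summits

Fix a small $\varepsilon\in(0,1)$. For $k\ge1$, call $y$ *$k$-bad* if one of the following holds:

1. Some $x\in B(y,\ell_{k+2})$ has $\kappa_x>m_k/2$ or satisfies $F_k(x)$.
2. We have $\theta_y<\infty$, and for some integer $R\in[\ell_{k+1},\ell_{k+2}]$ and some $x\in B(y,R)$, either
   - $x$ has more than $R$ attempt marks in $(\theta_y,\theta_y+2\varepsilon R]$, or
   - a causal chain in $(\theta_y,\theta_y+\varepsilon R]$ leads from outside $B(x,R/3)$ into $B(x,1)$.

The last part of such a chain lies in $B(x,R/2)$ and has at least $R/7$ marks. By (1) and the Poisson tail, we can choose $\varepsilon$ so that each event in item 2 has probability at most $e^{-cR}$.

Being $k$-bad is local to $B(y,2\ell_{k+2})$. If we take $M$ and then $m_0$ large, its value is at most
$$C\ell_{k+2}^{\,d}\big(m_k^{-M}+e^{-cm_k}\big)+C\ell_{k+2}^{\,d+1}e^{-c\ell_{k+1}}\le\ell_{k+2}^{-(d+3)^2}.$$
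The next bound is of the kind used for greedy lattice animals [20].

**Lemma 7.** *Almost surely there is $k_0\ge1$ such that, for all $k\ge k_0$ and $n\ge1$, every lattice walk of length $n$ from the origin visits at most $n/\ell_{k+2}^2$ distinct $k$-bad sites.*

*Proof.* Write $\ell=\ell_{k+2}$. A walk violating the bound visits $J=\lceil n/\ell^{d+3}\rceil$ bad sites that are pairwise more than $4\ell+2$ apart. List them in order of first visit. Their increments have total norm at most $n$, so the number of possible lists is at most
$$2^{dJ}\binom{n+dJ}{dJ}\le(C\ell^{d+3})^{dJ}.$$
By Lemma 2, the probability of a violation is at most $\ell^{-(d+4)J}$. The sum over $n$ is at most $2/\ell$, which is summable in $k$. ∎

Suppose that a highway starts at $x_0=0$, and take $k_0$ from Lemma 7. Call a site *good* if it is not $k$-bad for any $k\ge k_0$. Put
$$\omega(z)=\sum_{k\ge k_0}2\ell_{k+1}\mathbf 1\{z\text{ is $k$-bad}\}.$$
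Since $m_0$ is large, the sum of $\omega$ over the sites of any walk of length $n$ from the origin is at most $\varepsilon n/4$.

For $i\ge1$ define
$$h_i=\max_{j<i}\Big(\theta_{x_j}-\frac\varepsilon2|x_j-x_i|\Big).$$
Call $x_i$ a *summit* if $\theta_{x_i}\ge h_i$. Let $i_n$ be the first index with $|x_{i_n}|=n$, and let $G_n$ count the good summits with index at most $i_n$.

**Lemma 8.** *We have $\liminf G_n/n>0$.*

*Proof.* Let $i\ge\ell_{k_0}$. If $x_i$ is good, put $k=k_0$. Otherwise put $k=k'+1$, where $k'$ is the largest scale at which $x_i$ is bad. Lemma 7, applied to the highway itself, shows that $k'$ is finite and that $i\ge\ell_{k'+2}^2$.

In both cases Lemma 6 applies at scale $k$ and gives $\theta_{x_i}\le h_i+2\ell_k$. Therefore
$$\theta_{x_i}\le h_i+\omega(x_i)+2\ell_{k_0}\mathbf 1\{x_i\text{ is a good summit}\}.\tag{4}$$

Starting from $i_n$, pass repeatedly to an index attaining the maximum in $h_i$, until the index drops below $\ell_{k_0}$. Let $Y\ge n-\ell_{k_0}$ be the sum of the distances between successive sites of this sequence. These sites lie on a walk from the origin of length at most $Y+\ell_{k_0}$. Summing (4) along the sequence,
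$$0\le\max_{j<\ell_{k_0}}\theta_{x_j}-\frac\varepsilon2Y+\frac\varepsilon4(Y+\ell_{k_0})+2\ell_{k_0}G_n .$$
The first term is finite and does not depend on $n$. ∎

### C. Trapping at a summit

For now let $k_0\ge1$ be deterministic. Put $R_0=\ell_{k_0+1}$ and $\beta=1/(\alpha(\alpha+4))$, so that $m_k=\ell_{k+2}^\beta$.

Let $\gamma$ be a self-avoiding path with at least two sites, ending at $y$. Write $R_x=\max(|x-y|,R_0)$. Call $x\in\gamma$ *near* if $|x-y|\le R_0$, and *far* otherwise. Set
$$\begin{aligned}T_x&=\theta_y+2\varepsilon R_0,& k_x&=-2R_0&&\text{for near }x,\\ T_x&=\theta_y+\varepsilon R_x,& k_x&=R_x^\beta/2&&\text{for far }x.\end{aligned}$$
Force each $x\in\gamma$ toward $g_\gamma(x)$ from time $T_x$. Let $O_\gamma$ be the event that $\theta_y<\infty$ and that, for all $x\in\gamma$:

(a) $x$ has at most $R_x$ attempt marks in $(\theta_y,\theta_y+2\varepsilon R_x]$;

(b) if $x$ is far, no causal chain in $(\theta_y,T_x]$ leads from outside $B(x,R_x/3)$ into $B(x,1)$;

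(c) in the forced process, $D_{xg_\gamma(x)}(T_x)\ge k_x$.

**Lemma 9.** *We have $P(O_\gamma)\le C(k_0)\,P(\mathrm{Trap}(\gamma))$, uniformly in $\gamma$.*

*Proof.* Work on $\{\theta_y<\infty\}$. Let $\mathcal G$ be generated by $\mathcal F_{\theta_y}$ and by the marks at each $z\in\mathbb Z^d$ up to time $\theta_y+2\varepsilon R_z$.

We first check that $O_\gamma\in\mathcal G$. This is clear for (a), and for (c) at near sites. For far $x$, condition (b) depends only on the marks in $B(x,R_x/2)$ during $(\theta_y,T_x]$. When it holds, these marks and $\mathcal F_{\theta_y}$ determine (c). They belong to $\mathcal G$, because $R_z\ge R_x/2$ on that ball.

Condition on $\mathcal G$ and suppose that $O_\gamma$ occurs. Up to time $\theta_y+2\varepsilon R_x$, site $x$ makes at most $R_x$ forced attempts. In the next $4\varepsilon$ time units it makes at most $4\varepsilon\lambda$ on average. Each of these contributes at most $\Psi(k_x)$ to $-\log\mathcal L$. All later marks in $B(x,2)$ are independent of $\mathcal G$, so the estimate of Section I B applies to the remaining attempts and to $\phi(x)$. Hence
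$$E[-\log\mathcal L\mid\mathcal G]\le C\sum_{x\in\gamma}R_x\Psi(k_x)\le CR_0^{d+3}+C\sum_{R\ge1}R^d\,r^{-R^\beta/2}.$$
The right side is finite and independent of $\gamma$. Now use Jensen's inequality and $P(\mathrm{Trap}(\gamma))\ge E[\mathcal L;O_\gamma]$. ∎

*Proof of Proposition 4.* Let $J_n=\lceil(2n)^{1/\alpha}\rceil$. Let $X_n$ count the paths $\gamma$ starting in $B(0,J_n)$ for which $O_\gamma$ occurs. By Lemma 9 and the disjointness of trap events,
$$EX_n\le C(k_0)\,|B(0,J_n)|\le C'(k_0)\sqrt n .$$
By Fatou's lemma, almost surely $\liminf X_n/n=0$ for every $k_0$.

Suppose that a highway starts at the origin, and take $k_0$ from Lemma 7. Let $y=x_i$ be a good summit with $J_n<i\le i_n$. We show that $O_\gamma$ occurs for $\gamma=(x_{J_n},\dots,x_i)$. Conditions (a) and (b) follow from goodness. We first verify the inequalities in (c) for the original process.

*Far sites.* Let $x=x_j$ be far. Choose $k\ge k_0$ with $\ell_{k+1}<R_x\le\ell_{k+2}$. Since $R_x\le2n$, we have $j\ge J_n\ge\ell_k$. Since $y$ is good, Lemma 6 applies at $x$. Since $y$ is a summit, $x$ reaches level $m_k$ by time
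$$\theta_y+\frac\varepsilon2(R_x+\ell_k)+\ell_k\le T_x .$$
Also $\kappa_x\le m_k/2$. So at time $T_x$ the site is locked, with lead at least $m_k/2\ge k_x$.

*Near sites.* A near site $x\ne y$ always has lead at least $-\kappa_x\ge-R_0$ toward its successor. By (a), the level of $y$ at time $T_y$ is at most $m_0+R_0\le2R_0$. So all its leads are at least $-2R_0$.

*Agreement of the two processes.* Suppose that the forced and original states of some $x\in\gamma$ differ at time $T_x$. Tracing the difference backward gives a causal chain ending in $B(x,1)$. Its first mark is an attempt whose target was changed by the forcing. Far sites are locked along $\gamma$ by their forcing times, so this mark is at a near site, after time $\theta_y+2\varepsilon R_0$. Then $x$ is far and $R_x>2R_0$. All near sites therefore lie outside $B(x,R_x/2)$, which contradicts (b). This proves (c).

It follows that $G_n\le J_n+X_n$, which contradicts Lemma 8. The same argument applies to every starting site. ∎

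### D. Griffiths effects

The mechanism here is the ant mill proposed in [3].

*Proof of Theorem 2(b).* Take a lattice cycle through the origin with a large even number $n$ of sites. Let $\xi$ be the one-sided process on this cycle, built from the marks and started fully occupied. We claim that
$$P(0\in\xi_t)\ge p_\infty/2\qquad\text{for }t\le e^{c'n}.\tag{5}$$

Let $h=\delta n$, with $\delta$ so small that a dual process winds around the cycle within time $2h$ with probability at most $e^{-cn}$. Compare the processes started fully occupied at times $kh$ and $(k+1)h$. They differ at time $(k+2)h$ only if the dual from some site dies at an age between $h$ and $2h$. By (O3), this has probability at most $Cne^{-cn}$.

For small $c'$, a union bound shows that $\xi_t$ agrees, with probability tending to 1, with a process started fully occupied at most $2h$ earlier. That process contains 0 with probability at least $p_\infty-e^{-cn}$. This proves (5).

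By (5), both $\{0\in\xi_t\}$ and the event that 0 is occupied for at least $p_\infty t/4$ time units have probability at least $p_\infty/4$. Let $H$ be either event. Force every site of the cycle toward its successor from time 0. Then $E[-\log\mathcal L]\le Cn$, and the forced activity dominates $\xi$. Jensen's inequality gives
$$E[\mathcal L;H]\ge P(H)\,e^{-Cn/P(H)}\ge e^{-C'n}.$$
Apply (2) with $n$ of order $\log t$. ∎

## IV. Spreading in higher dimensions

*Proof of Theorem 3.* Lemma 2 and its proof apply to all three rules. Fix $\delta>0$. Call $x$ *blocked* if it is first active at some finite time $t_x$ and one of its neighbors stays inactive throughout $[t_x,t_x+\delta]$. This event is local to $B(x,1)$.

Suppose that $B(x,1)$ has no recovery mark in that interval. Then $x$ stays active and activates each neighbor at most once. Its outgoing weights stay in $[1,r^2]$, so it attempts each neighbor at rate at least $\lambda/(2dr^2)$. The value of being blocked is therefore at most
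$$v=(2d+1)\delta+2d\,e^{-\lambda\delta/(2dr^2)}.$$

All sites on a path of unblocked sites from the seed are eventually activated. Suppose there is no infinite such path in a coordinate plane through the seed. Then the seed is blocked, or it is surrounded by a circuit of blocked sites, with diagonal steps allowed. A circuit of length $n$ contains at least $n/41$ sites pairwise more than 4 apart. By Lemma 2, this alternative has probability at most
$$v+\sum_{n\ge4}n\,8^nv^{n/41}.$$
This is less than 1 if $\delta$ is small and $\lambda/r^2$ is large, both depending only on $d$.

Only finitely many sites can be activated in finite time. So activating infinitely many sites implies survival. ∎

## Discussion

Theorem 1 shows that source learning is a singular perturbation of the contact process. However close $r>1$ is to 1, and however large $\lambda$ is, the bulk activity disappears. Theorem 2 locates the onset of heavy tails, for $d\ge2$, at a threshold that depends on neither $d$ nor $r$.

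Theorem 3 corrects the extrapolation from infinite to finite reinforcement in [3]. For $d\ge2$ and large $\lambda$, the survival probability of a seed has a positive limit. It does not decay as a power under source learning, and activity need not localize under the other two rules. For source learning, bulk activity and spreading thus separate under positive reinforcement, as was observed numerically in [3] for negative reinforcement.

Several questions remain open. We have not proved a power-law upper bound to match Theorem 2(b). At $\lambda=\lambda^*$ we obtain decay of the density, but not finiteness of the number of activations. For a single seed with $\lambda>\lambda^*$, Proposition 4 excludes highways, but not an infinite backward path feeding a finite loop. Finally, the bulk problem for mutual and target learning is not covered, because under those rules incoming activations also change the weights of a site.

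## Appendix: Proof of the amplification lemma

We show that a site of high level launches a long burst of activity along the highway. The burst lengthens on locked stretches and is delayed at unlocked ones. Too many delays would give too many chances of a trap.

Take $m$ large and put
$$n=m^{\alpha+2},\qquad s=\lceil\log^2m\rceil,\qquad K=\lceil(\log m)^{1/3}\rceil,$$
$$L=s^4,\qquad W=s^{11},\qquad L_1=\lceil m^{1/3}\rceil,\qquad J=\lceil m^{1/10}\rceil .$$
Let $a=1/v_+$ and $b=1/v_-$, so that $a<b$. A site is *fed* on a time interval if it is active at some moment of every subinterval of length $s$. A site $z$ is *slow* if $\kappa_z>K$.

### 1. Two one-sided estimates

By (O3), there is an integer $C_2$ such that $\zeta$ reaches any given site $j\ge0$ by time $\Delta_j-1$ with probability at least $p_\infty/2$, where $\Delta_j=C_2(j+1)$. We also have, for $j\ge s$,
$$P\big(\tau>s,\ j\text{ is not fed by $\zeta$ on }[aj,bj]\big)\le Cje^{-cs}.\tag{6}$$

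To see this, note that outside an event of probability $Ce^{-cs}$, the condition $\tau>s$ implies $\min\zeta_u\le j\le\max\zeta_u$ for all $u\in[aj,bj]$. Paths cannot cross without meeting. So at these times $\zeta$ agrees at $j$ with the process started from all of $\mathbb Z$.

Now fix an interval of length $s/2$. Run the dual from $j$ at its upper endpoint, and restart it from $j$ whenever it dies. By (O3), the total duration of the failed runs has an exponential tail. So $j$ is occupied at some time in the interval, except with probability $Ce^{-cs}$. Summing over $O(j)$ intervals proves (6).

### 2. The exceptional event

Let $\sigma_1$ be the first time at which $o$ is active. Let $\sigma_{k+1}$ be the first time at or after $\sigma_k+1$ at which it is active. The *checkpoints* are the finite times $\sigma_k+i$ with $k\le m$ and integer $0\le i\le m^{\alpha+3}$. A time is *covered* if it lies in $[T,T+1)$ for some checkpoint $T$.

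We need five properties.

**(G1)** All sites of $B(o,2n)$ have $\kappa\le s$. Every ball of radius $s^{40}$ contains at most $s$ slow sites of $B(o,2n)$.

**(G2)** For $k\le m$, the site $o$ has at most $s$ attempt marks in $[\sigma_k,\sigma_k+1)$.

For the next two properties, take any checkpoint $T$, any $z\in B(o,2n)$ and any $0\le j\le L_1$. Follow the leaders at time $T$ to get $z=z_0,\dots,z_j$. Suppose that these sites are distinct and that $z_0,\dots,z_{j-1}$ are locked at time $T$.

**(G3)** If $z$ is active at $s$ times in $[T,u]$ that are at least $\Delta_j$ apart, then $z_j$ has a success in $(T,u+\Delta_j]$.

**(G4)** Suppose $j\ge L$ and $z$ is active at $s$ times in $[T,u]$ that are at least $s$ apart. Then there is $u'\in[T,u]$, at which $z$ is active, such that $z_j$ is fed on $[u'+aj,u'+bj]$.

Call a self-avoiding path $\gamma$ from $o$, of length between 1 and $2n$, *exposed* at time $t$ if
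$$\sum_{z\in\gamma}\Psi\big(D_{zg_\gamma(z)}(t)\big)\le(\log m)^{3/4}.$$
A *$k$-sequence* consists of paths $\gamma_1,\dots,\gamma_k$, each a strict extension of the previous one, that are exposed at some times $t_1\le\dots\le t_k$.

**(G5)** There is no $J$-sequence.

We now cover the failure of these properties by events local to $B(o,3n)$. All the bounds below hold in any controlled process.

*Properties (G1) and (G2).* The first part of (G1) follows from Lemma 1, and (G2) from the Poisson tail. Among any $s$ sites, at least $s/C$ are pairwise more than 4 apart. By Lemmas 1 and 2, a given ball violates (G1) with probability at most
$$(Cs^{40d}e^{-cK})^{s/C}\le e^{-cs}.$$

*Property (G3).* Start a trial at the first active time of $z$ from $T$ on. Start each further trial at the first active time at least $\Delta_j$ after the previous start. A trial is *won* if the one-sided process from $z$ along $z_0,\dots,z_j$ reaches $z_j$ within time $\Delta_j-1$, and the marks of a clearing at $z_j$ follow.

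The path is known at time $T$, so each trial is won with conditional probability at least $c$. If the path is locked, a won trial gives a real success. So (G3) can fail only if the first $s$ trials all take place and are lost. This event is local and has probability at most $e^{-cs}$.

*Property (G4).* Use trials with spacing $s$. A trial is won if the one-sided process on the path is alive after time $s$. Since $j\ge s^4$, this has probability at least $p_\infty/2$. The exceptional event is that the first $s$ trials are all lost, or that one of them is won without the stated feeding. By (6), its probability is at most $e^{-cs}+Csje^{-cs}$.

*Property (G5).* Let $Z_k$ count the $k$-sequences, with $Z_0=1$. For given paths $\gamma_1,\dots,\gamma_k$, let $T_0=0$ and let $T_i$ be the first time from $T_{i-1}$ on at which $\gamma_i$ is exposed. With $\delta=\exp(-C(\log m)^{3/4})$, inequality (3) gives
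$$P(T_k<\infty)\le\delta^{-1}P\big(T_{k-1}<\infty,\ \mathrm{Trap}(\gamma_k)\big).$$
Sum over $\gamma_k$ using disjointness, and then over the other paths. This gives $EZ_k\le\delta^{-1}EZ_{k-1}$, so $EZ_s\le\delta^{-s}$. A $J$-sequence contains $\binom Js$ different $s$-sequences. Hence (G5) fails with probability at most $(s/(\delta J))^s\le e^{-s}$.

Let $E_m(o)$ be the union of all these exceptional events. Its value is at most $m^Ce^{-cs}\le e^{-c'\log^2m}$.

The rest of the proof is deterministic. Assume (G1)–(G5), let $x_0=o,x_1,\dots$ be a highway, and let $N_o(t)\ge m$.

### 3. Training a stretch

**Claim.** *Let $L'\le L_1$, $i+L'\le2n$ and $h\ge s$. Suppose that $x_i$ is active at $shL'$ covered times that are at least $\Delta_{L'}+1$ apart, the last being $u$. Then $x_i,\dots,x_{i+L'-1}$ all have level at least $h$ at time $u+\Delta_{L'}$.*

Split the times into consecutive groups of $s$. Apply (G3) to each group, using a checkpoint that covers its first time. The spacing ensures that the success given by one group occurs by the checkpoint of the next. Use the first $h$ groups to raise the level of $x_i$, the next $h$ for $x_{i+1}$, and so on. Sites already treated are locked by (G1), so (G3) applies at every step. This proves the claim.

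Taking $L'=L$ gives the following consequence, because $shL(\Delta_L+1+s)+\Delta_L\le s^{10}h/2$.

**(T)** If $x_i$ is fed on a covered interval of length $s^{10}h/2$, then $x_i,\dots,x_{i+L-1}$ have level at least $h$ at its end.

### 4. Launching a burst

By (G2), $\sigma_{\lfloor m/s\rfloor}\le t$. Consider the times $\sigma_k$ with $k\le m/s$ divisible by $\Delta_{L_1}+1$. There are more than $2s^2L_1+s$ of them. By the claim, the first $2s^2L_1$ bring $x_0,\dots,x_{L_1-1}$ to level $2s$.

Apply (G4) to the next $s$ times. We obtain $u'\le t$ such that $x_{L_1}$ is fed on
$$[t_0,t_0']=[u'+aL_1,\;u'+bL_1].$$
Since $o$ is active at $u'$, all times in $[u',u'+m^{\alpha+3}]$ are covered.

### 5. Growth of the burst

For $0\le q\le n/L$, let block $q$ consist of the $L$ highway sites starting at $y_q=x_{L_1+qL}$. Call it *late* if one of its sites is unlocked at time $t_q$. Define recursively
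$$t_{q+1}=t_q+aL+s^3+W\,\mathbf 1\{q\text{ is late}\},\qquad t_{q+1}'=t_q'+bL-s^3 .$$
All the $t_q'$ are at most $u'+m^{\alpha+3}$. We prove by induction that
$$y_q\text{ is fed on }[t_q,t_q'],\qquad t_q'-t_q\ge m^{1/4}+q.\tag{7}$$
This holds for $q=0$. Assume it up to $q$.

*Feeding.* By (T), each block $q'\le q$ has level at least $2s$ at time $t_{q'}+W$. So block $q$ is locked at time $\tilde t=t_q+W\mathbf 1\{q\text{ is late}\}$.

For each checkpoint $T\in[\tilde t,t_q'-2s^2]$, the site $y_q$ is active at $s$ times in $[T,T+2s^2]$ that are at least $s$ apart. By (G4), $y_{q+1}$ is fed on $[T+2s^2+aL,\,T+bL]$. Consecutive intervals of this form overlap by more than $s$, and their union contains $[t_{q+1},t_{q+1}']$.

*Delays near slow sites.* Call block $q'$ *spoiled* if $q'\le W$ or if one of the blocks $q'-W,\dots,q'$ contains a slow site. By (G1), blocks $0,\dots,q$ contain at most $s+(q+1)s^{-35}$ slow sites. The total delay from spoiled blocks is therefore at most
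$$W(W+1)\big(1+s+(q+1)s^{-35}\big)\le s^{24}+q+1 .$$

*Other delays.* Let $q'\le q$ be late and not spoiled, and consider time $t_{q'}$. All highway sites up to the end of block $q'-W$ have level at least $2s$, and hence lead at least $s$. Block $q'$ contains an unlocked site that is not slow, and its level is below $K$.

So the first highway site $x_i$ of level below $2K$ lies in one of the blocks $q'-W+1,\dots,q'$. The sites preceding it in those blocks are not slow, so they have lead at least $K$. The lead of $x_i$ toward $x_{i-1}$ is at least $-2K$. Since
$$C\big(nr^{-s}+WLr^{-K}+K^2\big)\le(\log m)^{3/4},$$
the path $(x_0,\dots,x_i)$ is exposed at time $t_{q'}$.

Blocks of this kind that are at least $W$ apart give strictly nested paths, exposed at increasing times. By (G5) there are fewer than $WJ$ such blocks. Their total delay is at most $W^2J$.

Combining the two counts,
$$t_{q+1}'-t_{q+1}\ge(b-a)L_1-s^{24}-W^2J+(q+1)\big((b-a)L-2s^3-1\big).$$
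For large $m$ this is at least $m^{1/4}+q+1$, which proves (7).

Finally, a site $x_j$ with $m^{\alpha+1}\le j\le n$ lies in a block
$$q\ge m^{\alpha+1}/(2L)\ge s^{10}m^\alpha .$$
By (7) and (T), it reaches level $m^\alpha$ by time $t_q'\le t+m^{\alpha+3}$. This proves Lemma 5. ∎
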